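# A polynomial stopping rule for stochastic approximation with an exponentially stable gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation for minimizing a possibly nonconvex function with Lipschitz gradient and Lipschitz Hessian. The only stability hypothesis is that, from every initial state, the gradient flow halves the distance to the minimizer in time $T$. Given bounds on the problem constants, we construct an a priori stopping rule for the Robbins–Monro recursion. It attains a tolerance $\varepsilon$ with prescribed probability after a number of recursions that is polynomial in the data and independent of the dimension.

We also determine the optimal number of measurements over all procedures. Let $\Delta$ bound the initial gap, $H$ the Lipschitz constant of the Hessian, and $\sigma^2$ the noise variance. When the noise is large, and the condition number and normalized gap exceed polylogarithmic thresholds, the optimal number is $\sigma^2\Delta H^4T^7+\sigma^2T^2/\varepsilon^2$ up to logarithmic factors. The lower bound uses high dimension and state-dependent noise. If $H$ is unrestricted, the worst-case cost over all dimensions is at least exponential in the condition number, even without noise.

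*Keywords:* Stochastic approximation; Stopping rules; ODE method; Gradient flows; Lower bounds

## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951) solves an equation $f(x)=0$ from noisy values of $f$. Its convergence is usually established by showing that the system $\dot x=-f(x)$ is stable (Borkar, 2008). In minimization, $f$ is a gradient and this system is the gradient flow.

A user also needs to know when to stop. Classical stopping rules rest on asymptotic normality (Sielken, 1973; Yin, 1990). Wada and Fujisaki (2015) gave a finite-sample rule that can be computed in advance and requires polynomially many recursions. They assume a form of quadratic stability, under which every trajectory approaches the solution monotonically. The recent data-dependent rules of Aolaritei, Lévy, Bach, and Jordan (2026) use a known strong convexity constant.

Less is known when one has only a convergence rate for the flow. Comparing the recursion with the flow (Borkar, 2008; Kamal, 2010), or using a converse Lyapunov function (Vidyasagar, 2022), introduces factors such as $e^{LT}$, where $L$ is the Lipschitz constant of $f$ and $T$ is a settling time. The bounds of De Sa, Kale, Lee, Sekhari, and Sridharan (2022) and of Nguyen and Maguluri (2023) depend on regularity constants of a Lyapunov function. Tracking a gradient trajectory can require exponentially small steps (Elkabetz & Cohen, 2021). We therefore ask whether fast convergence of a gradient flow yields a polynomial stopping rule, and how many measurements the best rule needs.

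We answer the first question affirmatively for functions with Lipschitz gradient and Hessian. The reason is that a trajectory lingers near every approximate stationary point, so a fast flow has no such points away from the minimizer.

We answer the second question up to logarithmic factors, in the large-noise regime specified in Theorem 7. In this regime, excluding approximate stationary points is essentially all that a fast flow does for us. We construct high-dimensional functions whose trajectories all converge quickly by a shortcut that no procedure can locate cheaply. The flow needs a time logarithmic in the initial gap, while every procedure needs a number of measurements nearly linear in it.

Several tools are borrowed. The lingering trajectory is obtained by the classical Lyapunov–Perron method. The optimal procedure uses the gradient estimator of Cutkosky and Mehta (2020). The lower bound uses a chain of hidden directions, as in Carmon, Duchi, Hinder, and Sidford (2020), together with the random masking and smoothed indicator of Arjevani et al. (2023). Those lower bounds impose no convergence rate on the flow, and the shortcut is what we add to them.

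Section 2 states the results and Section 3 gives two examples. The proofs are in Section 4, and Section 5 concludes.

## 2. A stopping rule and the optimal number of measurements

Consider the equation $f(x)=0$, where $f=\nabla F$ and $F:\mathbb R^n\to\mathbb R$ is unknown. A measurement at $x$ returns $y=f(x)+\xi$. We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, and $\Phi_t$ for the flow of $\dot x=-f(x)$.

**Assumption 1.** The function $F$ is twice differentiable, and for all $x,x'$,
$$\|\nabla^2F(x)\|\le L,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le H\|x-x'\|.$$

**Assumption 2.** There are a zero $x^*$ of $f$ and a time $T>0$ such that, for all $x$,
$$\|\Phi_T(x)-x^*\|\le\tfrac12\|x-x^*\|.$$

Global exponential stability with overshoot $M$ and rate $\lambda$ gives Assumption 2 with $T=\lambda^{-1}\ln(2M)$. The stability assumption of Wada and Fujisaki (2015), with their constants $\eta$ and $\zeta$, gives it with $T=(\eta\zeta)^{-1}\ln2$. They do not require $f$ to be a gradient, so neither setting contains the other.

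Since $F$ decreases along the flow, $x^*$ minimizes $F$. We put $V=F-F(x^*)$.

**Assumption 3.** Conditionally on the past and on the point of measurement, $\mathsf E[\xi]=0$ and $\mathsf E\|\xi\|^2\le\sigma^2$.

We are given an initial candidate $x_1$, a bound $\Delta\ge V(x_1)$, and the constants $L,H,T,\sigma$, with $\Delta,H>0$. For a tolerance $\varepsilon>0$, define the dimensionless quantities
$$\kappa=LT,\qquad \bar\Delta=\Delta H^2T^3,\qquad \bar\sigma=\sigma HT^2,\qquad \bar\varepsilon=\varepsilon HT.$$
We call $\kappa$ the condition number. Throughout, $\kappa\ge1$ and $\bar\varepsilon\le1/6$, which can be arranged by increasing $L$ and decreasing $\varepsilon$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

Our first result concerns the standard recursion
$$x_{k+1}=x_k-a_ky_k. \tag{1}$$

**Theorem 4.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Put $\ell_1=1+2\bar\Delta/\delta$ and $B=96(\sqrt{\ell_1}+1/\bar\varepsilon)$, and define*
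$$a_k=\frac1L\min\Big\{1,\frac{\delta\sqrt{\ell_k}}{2B\bar\sigma^2}\Big\},\qquad \ell_{k+1}=\ell_k-\frac{a_k}{16T}\min\Big\{\ell_k,\frac12\Big\}, \tag{2}$$
*with $a_k=1/L$ if $\sigma=0$. Stop (1) at the first index $\bar k$ with $\ell_{\bar k}\le\bar\varepsilon^2/4$. Then*
$$\mathsf P\{\|x_{\bar k}-x^*\|\le\varepsilon\}\ge1-\delta,$$
*and $\bar k\le1+\tau_1+\tau_2$, where*
$$\tau_1=48\kappa\Big(\ell_1+\ln\frac3{\bar\varepsilon}\Big),\qquad \tau_2=\frac{2\kappa\bar\sigma^2B^2}{\delta}.$$

The index $\bar k$ is known before any measurement is taken. It does not depend on $n$, and it is polynomially bounded in $\kappa,\bar\Delta,\bar\sigma,1/\bar\varepsilon$ and $1/\delta$. The proof rests on the following converse theorem, whose constants involve neither $L$ nor $n$.

**Theorem 5.** *Under Assumptions 1 and 2, every $x$ satisfies*
$$\|f(x)\|\ge\min\Big\{\frac{\|x-x^*\|}{6T},\ \frac1{4HT^2}\Big\}, \tag{3}$$
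$$\|f(x)\|^2\ge\frac1{8T}\min\Big\{V(x),\ \frac1{2H^2T^3}\Big\}. \tag{4}$$

Inequality (4) is a saturated form of the condition of Polyak (1963); see Cui, Jiang, and Sontag (2024) for related conditions. Such inequalities are normally used to prove that a flow converges. Here one is deduced from that convergence.

We next allow arbitrary *procedures*. A procedure may measure anywhere, randomize, and stop according to the data, and it finally returns a point $\hat x$. An *instance* consists of $F$, $x_1$ and a noise mechanism satisfying Assumptions 1–3 and $V(x_1)\le\Delta$. The *cost* of a procedure is the supremum over instances of its expected number of measurements.

**Theorem 6.** *There is an absolute constant $c_*\ge1$ with the following property. Put*
$$\Lambda=c_*\ln(e+\bar\Delta+\bar\sigma),$$
*and suppose that $\kappa\ge\Lambda$ and $\bar\Delta\ge\Lambda^3$. Then, in some dimension $n=O(\bar\Delta^2)$, every procedure that achieves*
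$$\|\hat x-x^*\|\le\max\Big\{\frac45\|x_1-x^*\|,\ \frac1{HT}\Big\} \tag{5}$$
*with probability at least $3/4$ on all instances has cost at least*
$$\frac{\bar\Delta}{22\Lambda^3}\Big(1+\frac{\bar\sigma^2}{\Lambda^4}\Big). \tag{6}$$
*The functions used are $C^\infty$ and satisfy $\|\Phi_t(x)-x^*\|\le3\cdot2^{-t/T}\|x-x^*\|$ for all $t\ge0$. When $\sigma=0$, the bound holds even if each measurement returns $F$ and all its derivatives.*

The noise in these instances depends on the point of measurement, as Assumption 3 permits.

In each dimension, take the infimum of the costs of procedures that achieve $\|\hat x-x^*\|\le\varepsilon$ with probability at least $3/4$ on all instances. Let $N^*$ be the supremum of these values over the dimension.

**Theorem 7.** *We have*
$$N^*\le C\Big\{(1+\bar\Delta)(\kappa+\bar\sigma^2)+\kappa\ln\frac1{\bar\varepsilon}+\frac{\bar\sigma^2}{\bar\varepsilon^2}\Big\}, \tag{7}$$
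*and a procedure with a predetermined number of measurements attains this bound. If $\Lambda\le\kappa\le\bar\sigma^2$ and $\bar\Delta\ge\Lambda^3$, then*
$$\frac1{44}\Big(\frac{\sigma^2\Delta H^4T^7}{\Lambda^7}+\frac{\sigma^2T^2}{\varepsilon^2}\Big)\le N^*\le C\Big(\sigma^2\Delta H^4T^7+\frac{\sigma^2T^2}{\varepsilon^2}\Big). \tag{8}$$

The second term in (8) has the form of the noise term of Wada and Fujisaki (2015). The first is the price of weakening their stability assumption. It equals the known rate $\Delta\sigma^2H^{1/2}g^{-7/2}$ for finding a point with gradient norm $g$ on a general nonconvex function (Cutkosky & Mehta, 2020; see also Fang, Lin, & Zhang, 2019), evaluated at $g=1/(HT^2)$. In the regime of (8), the rule of Theorem 4 with $\delta=1/4$ is optimal up to a factor $O(\kappa\Lambda^7)$.

**Corollary 8.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\kappa$. If either $H$ or $\Delta$ is unrestricted, then in some dimension every procedure that achieves $\|\hat x-x^*\|\le\frac45\|x_1-x^*\|$ with probability at least $3/4$ on all instances has cost at least $e^{c\kappa}$. This holds even with exact values and derivatives of $F$.*

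To see this, apply Theorem 6 with $\sigma=0$ and choose the free parameter so that $\Lambda=\kappa$. The dimension used is also exponential in $\kappa$. Thus a polynomial, dimension-free stopping rule needs bounds on both $H$ and $\Delta$.

## 3. Examples

**Example 9 (a bottleneck).** Let $n=1$ and $0<g<1$. Let $f$ be odd, with $f(x)=\min\{x,g+|x-1|\}$ for $x\ge0$. This function is $1$-Lipschitz, and
$$\int_{x/2}^x\frac{dt}{f(t)}\le\ln2+2\ln(1+3/g)\qquad(x>0).$$
Assumption 2 holds with $T$ equal to the right-hand side, yet $f(1)=g$ is exponentially small in $T$.

The corner at $x=1$ is responsible. A smooth bottleneck $g+H(x-1)^2/2$ has speed at most $2g$ on an interval of length $2\sqrt{2g/H}$, so it takes time at least $\sqrt{2/(gH)}$ to cross. This explains the level $1/(HT^2)$ in (3).

**Example 10 (a hidden shortcut).** We now define the functions used in Theorem 6. Fix three $C^\infty$ nondecreasing functions:

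- $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\varphi\ge0$, whose derivative has compact support and equals $10$ on $[-1,5]$;
- $\vartheta$ on $[0,\infty)$, with $\vartheta(t)=t$ on $[0,1]$, $\vartheta'\le1$, and $\vartheta$ constant on $[2,\infty)$.

Put $\Pi_r(q)=r\vartheta(\|q\|/r)\,q/\|q\|$, with $\Pi_r(0)=0$. This map is the identity for $\|q\|\le r$, and $\|\Pi_r(q)\|\le2r$. Its Jacobian is symmetric with eigenvalues in $[0,1]$. Its derivatives of order $i\le3$ are $O(r^{1-i})$, uniformly in the dimension.

Let $J\ge1$. The variable is $x=(p_1,z_1,\dots,p_J,z_J,w)$, with every block in $\mathbb R^d$. The hidden parameters are unit vectors $v_1,\dots,v_J,u,v$ and a number $\mu\in[2,3]$. Define $s_0=2$ and
$$s_j=\langle\Pi_r(p_j),v_j\rangle,\qquad \zeta_j=\langle\Pi_r(z_j),u\rangle,\qquad \omega=\langle\Pi_{40R}(w),v\rangle,$$
where $r$ and $R$ are chosen in Section 4.3. For a small $h>0$, put
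$$S_j=[\psi(s_{j-1})+\psi(s_j)]\varphi(s_j)+\psi(s_j-1)\|\Pi_4(z_j)\|^2,$$
$$K_j=h^3\psi'\Big(\frac{s_j-\mu}h\Big)\zeta_j,\qquad \Gamma=\psi\Big(2\Big[\psi(s_J)^2+\sum_{j=1}^J\psi(\zeta_j)^2\Big]^{1/2}\Big),$$
$$S=\sum_{j=1}^J(S_j+K_j)+\Gamma\varphi(\omega).$$
Define $W$ by $W(0)=0$ and
$$W'(t)=\psi(t)\Big\{2t\Big[1-\psi\Big(\frac t{2R}\Big)\Big]+20R\,\psi\Big(\frac t{2R}\Big)\Big\}.$$
Finally, let
$$F(x)=\tfrac12\|x\|^2-U(x),\qquad U=W(\omega)+[1-\psi(\omega/R)]S. \tag{9}$$

The variables $s_1,s_2,\dots$ switch on in succession, and a procedure has to discover their directions one at a time. The block $z_j$ is stable before $s_j$ switches on and unstable afterwards. When $s_j$ crosses a hidden interval of width $h$, the term $K_j$ gives $z_j$ a tiny push along $u$. The instability amplifies this push until $\Gamma=1$, which sends $w$ to $20Rv$. A trajectory cannot avoid crossing the hidden interval, whereas a limited number of measurements will probably miss it.

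## 4. Proofs of the theorems

We multiply $x$ by $HT$, multiply $F$ by $H^2T^3$, and divide time and step sizes by $T$. In these units $T=H=1$ and $L=\kappa$, and the bars on $\Delta,\sigma,\varepsilon$ can be dropped. In the proofs of the upper bounds we also take $x^*=0$.

### 4.1. Proof of Theorem 5

**Lemma 11.** *Under Assumption 1, if $g=\|f(x)\|\le1/4$, then some solution $\phi$ of $\dot\phi=-f(\phi)$ satisfies $\|\phi(t)-x\|\le2g$ for $0\le t\le1$.*

**Proof.** Let $A=\nabla^2F(x)$. Let $P_+$ and $P_-$ be its spectral projections for the nonnegative and negative eigenvalues. For continuous $q:[0,1]\to\mathbb R^n$, define
$$(\mathcal Gq)(t)=\int_0^te^{-A(t-s)}P_+q(s)\,ds-\int_t^1e^{-A(t-s)}P_-q(s)\,ds.$$
Since $A$ is symmetric, both kernels have norm at most one on their ranges of integration. Hence $\|\mathcal G\|\le1$ in the supremum norm. Differentiation gives $(\mathcal Gq)'=-A\mathcal Gq+q$.

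On the ball $\|z\|\le2g$, the map $z\mapsto f(x+z)-Az$ is bounded by $g+2g^2\le2g$ and has Lipschitz constant at most $2g\le1/2$. By the contraction principle, the equation
$$z=-\mathcal G[f(x+z)-Az]$$
has a continuous solution with $\sup_t\|z(t)\|\le2g$. It satisfies $\dot z=-f(x+z)$, so we can take $\phi=x+z$. ∎

If $g=\|f(x)\|>1/4$, then (3) and (4) are immediate. Otherwise, Assumption 2 applied to $\phi$ gives
$$\|x\|-2g\le\|\phi(1)\|\le\tfrac12\|\phi(0)\|\le\tfrac12(\|x\|+2g).$$
Thus $\|x\|\le6g$, which proves (3).

The function $t\mapsto\langle f(tx),x\rangle$ vanishes at zero, and its derivative has Lipschitz constant $\|x\|^3$. The trapezoidal rule therefore gives
$$V(x)\le\tfrac12\langle f(x),x\rangle+\tfrac1{12}\|x\|^3\le3g^2+18g^3\le8g^2.$$
This proves (4). ∎

We also need two facts about the neighborhood of the solution. The derivative of $\Phi_1$ at zero is $e^{-\nabla^2F(0)}$, and it has norm at most $1/2$. Hence $\nabla^2F(0)\succeq(\ln2)I$, and
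$$\nabla^2F(x)\succeq\tfrac12I\qquad\text{for }\|x\|\le1/6. \tag{10}$$
In particular, $V\ge\varepsilon^2/4$ on the sphere of radius $\varepsilon$. Every trajectory starting outside this sphere crosses it, and $V$ decreases along the trajectory. Therefore
$$\|x\|>\varepsilon\ \Longrightarrow\ V(x)\ge\varepsilon^2/4. \tag{11}$$

### 4.2. Proof of Theorem 4

The decrements of $\ell_k$ are bounded away from zero while $\ell_k>\varepsilon^2/4$, so $\bar k$ is finite. Since $a_k\le1$, we have $\ell_{k+1}\ge15\ell_k/16$, and so $\ell_{\bar k}\ge\varepsilon^2/9$. By (2),
$$a_k\le16(\ell_k-\ell_{k+1})(\ell_k^{-1}+2).$$
Comparing sums with integrals of decreasing functions yields
$$\sum_{k<\bar k}a_k\le16\int_{\varepsilon^2/9}^{\ell_1}(\ell^{-1}+2)\,d\ell\le\frac{\tau_1}\kappa,$$
$$\sum_{k<\bar k}\frac{a_k}{\sqrt{\ell_k}}\le16\int_{\varepsilon^2/9}^{\ell_1}(\ell^{-3/2}+2\ell^{-1/2})\,d\ell\le B. \tag{12}$$
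The definition of $a_k$ also implies
$$1\le\kappa a_k+\frac{2\kappa B\sigma^2}{\delta}\frac{a_k}{\sqrt{\ell_k}}.$$
Summing over $k<\bar k$ proves the bound on $\bar k$.

Write $V_k=V(x_k)$, and let $\mathsf E_k$ denote expectation conditional on the history before the $k$th measurement. Assumptions 1 and 3, the bound $a_k\le1/\kappa$, and (4) give
$$\mathsf E_kV_{k+1}\le V_k-\frac{a_k}2\|f(x_k)\|^2+\frac{\kappa\sigma^2a_k^2}2\le V_k-\frac{a_k}{16}\min\{V_k,\tfrac12\}+\frac{\kappa\sigma^2a_k^2}2.$$

Set $Z_k=\min\{1,V_k/\ell_k\}$. If $V_k<\ell_k$, then $\min\{V_k,\frac12\}\ge Z_k\min\{\ell_k,\frac12\}$. Hence $\mathsf E_kV_{k+1}\le Z_k\ell_{k+1}+\kappa\sigma^2a_k^2/2$, and
$$\mathsf E_kZ_{k+1}\le Z_k+\frac{\kappa\sigma^2a_k^2}{\ell_k}\le Z_k+\frac\delta{2B}\frac{a_k}{\sqrt{\ell_k}}.$$
If $V_k\ge\ell_k$, the same inequality holds because $Z_k=1$. By (11) and (12),
$$\mathsf P\{\|x_{\bar k}\|>\varepsilon\}\le\mathsf P\{Z_{\bar k}=1\}\le\mathsf EZ_{\bar k}\le\frac\Delta{\ell_1}+\frac\delta2\le\delta.\qquad∎$$

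### 4.3. The flow in Example 10

We first fix the constants. The gradient of $\sum_jS_j+\Gamma\varphi(\omega)$ with respect to any single block $p_j$ or $z_j$ is bounded by an absolute constant $C_0$. This constant does not depend on $r$ or $R$, because $\varphi$ is bounded and every map $\Pi_r$ is nonexpansive. Put $r=C_0+2$.

Choose an absolute constant $h_0\le e^{-12}/(4r)$ such that, for $h\le h_0$, the function $K_j$ and its first derivatives in $s_j$ and $\zeta_j$ are at most $1/2$ in absolute value. Then $|S|=O(J)$ and $\|\nabla S\|=O(\sqrt J)$. We can therefore take $R=C_1\sqrt J$, with $C_1$ absolute, so that
$$R\ge\max\{r,\sup\varphi'\},\qquad \|\nabla S\|\le R,\qquad |S|\sup\psi'\le R^2/2. \tag{13}$$

**Lemma 12.** *For $h\le h_0$, the second and third derivatives of (9) are bounded by an absolute constant.*

**Proof.** Each $S_j+K_j$ has derivatives of order at most three bounded by an absolute constant. For $K_j$, this is ensured by the factor $h^3$. The $j$th term involves only $(p_{j-1},p_j,z_j)$, and each block occurs in at most two terms. Consequently, the second and third derivatives of the sum are $O(1)$, uniformly in $J$.

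The function $\Gamma$ is the composition of a blockwise map having bounded derivatives with $q\mapsto\psi(2\|q\|)$. The latter is constant for $\|q\|\le1/2$ and for $\|q\|\ge1$. Hence $\Gamma\varphi(\omega)$ also has bounded derivatives up to order three.

Thus $S$ and its first three derivatives are $O(R^2)$, $O(R)$, $O(1)$ and $O(1)$, respectively. The $i$th derivative of $\psi(\omega/R)$ is $O(R^{-i})$, so the product rule bounds the second term of $U$. For the first term, use $0\le W'\le20R$, the bounds $W'',W'''=O(1)$, and $\|\nabla^i\omega\|=O(R^{1-i})$. ∎

**Lemma 13.** *Let $h\le h_0$ and $x^*=(0,\dots,0,20Rv)$. Along every gradient trajectory of (9), the distance $D(t)=\|x(t)-x^*\|$ satisfies*
$$D(t)\le\tfrac32D(0)\quad(t\ge0),\qquad D(t)\le\tfrac12D(0)\quad(t\ge T_0),$$
*where $T_0=C\ln(J/h)$.*

**Proof.** *Step 1: preliminary bounds.* On the convex set
$$\Omega=\{x:\|w\|\le40R,\ \langle w,v\rangle\ge4R\}$$
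we have $\nabla F(x)=x-x^*$. This set contains the ball of radius $16R$ about $x^*$ and is forward invariant.

By (13), $\partial U/\partial\omega$ lies in $[-R/2,22R]$. The eigenvalues of the Jacobian of $\Pi_{40R}$ lie in $[0,1]$, so $\|\nabla_wU-20Rv\|\le21R$. The other blocks of $\nabla U$ have total norm at most $R$. Hence $\|\nabla U-x^*\|\le22R$, and
$$D(t)\le e^{-t}D(0)+22R(1-e^{-t}).$$

These facts prove the first assertion. They also prove the second, for $t\ge2$, if $D(0)\le16R$ or $D(0)\ge100R$.

We may now assume $\|x(0)\|\le120R$. For $t\ge t_0=\ln(120R)$, the blockwise gradient bounds give $\|p_j\|,\|z_j\|\le r$ and $\|w\|\le23R$. From then on, the maps $\Pi$ in the definitions of $s_j,\zeta_j,\omega$ act as the identity. Put
$$t_1=t_0+\ln(23R/h^5),\qquad t_2=t_1+6,\qquad t_3=t_2+\ln(2/h^5).$$
We claim that $\omega\ge2$ at some time in $[t_0,t_3+1]$. Suppose not. Then $U=W(\omega)+S$ near the trajectory throughout this interval. Steps 2 and 3 refer to times in this interval.

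*Step 2: the chain.* Every contribution to $\partial S/\partial s_j$ is nonnegative, except possibly that of $K_j$. Thus
$$\dot s_j\ge-s_j+[\psi(s_{j-1})+\psi(s_j)]\varphi'(s_j)-\tfrac12,\qquad \dot\omega\ge-\omega+\Gamma\varphi'(\omega). \tag{14}$$
In particular, $s_j\ge-1$ and $\omega\ge-1$ for $t\ge t_1$. Moreover,
$$1\le\dot s_j\le2r\quad\text{whenever }s_j\in[-1,5]\text{ and }\max\{s_{j-1},s_j\}\ge2. \tag{15}$$
So once $s_j\ge2$, it stays at least $2$.

If $s_J(t_1)\ge2$, then $\Gamma=1$ from $t_1$ onward and we go to Step 4. Otherwise, let $j$ be the first index with $s_j(t_1)<2$. Then $s_j<2$ throughout $[t_0,t_1]$, and $s_{j-1}\ge2$ from $t_1$ onward. By (15), $s_j$ crosses $[2,4]$ during $[t_1,t_2]$ and is at least $5$ after $t_2$.

*Step 3: amplification.* For this index $j$,
$$\dot z_j=\alpha(t)z_j+\beta(t)u,\qquad |\alpha|\le1,\qquad \beta\ge h^3\psi'\Big(\frac{s_j-\mu}h\Big)\ge0.$$
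Here $\alpha=-1$ when $s_j\le2$, and $\alpha=1$ when $s_j\ge3$ and $\|z_j\|\le4$.

Write $z_j=\zeta_ju+z^\perp$. Since $\alpha=-1$ on $[t_0,t_1]$,
$$\zeta_j(t_1)\ge-h^5,\qquad \|z^\perp(t_1)\|\le h^5.$$
The variable $s_j$ crosses $[\mu+h,\mu+2h]$ at speed at most $2r$, and $\int\psi'=1$. Hence $\int_{t_1}^{t_2}\beta\,dt\ge h^4/(2r)$. By the choice of $h_0$,
$$\zeta_j(t_2)\ge\frac{e^{-6}h^4}{2r}-e^6h^5\ge e^6h^5\ge\|z^\perp(t_2)\|.$$

The inequality $\zeta_j\ge\|z^\perp\|$ persists because $\beta\ge0$. Therefore, whenever $\zeta_j\le2$ after $t_2$, we have $\|z_j\|\le4$ and $\dot\zeta_j\ge\zeta_j$. It follows that $\zeta_j\ge2$, and hence $\Gamma=1$, from $t_3$ onward.

*Step 4: entry into $\Omega$.* In both cases, $\Gamma=1$ and $-1\le\omega<2$ on $[t_3,t_3+1]$. Then (14) gives $\dot\omega\ge8$ on this interval, a contradiction. This proves the claim.

For $t\ge t_0$ and $2\le\omega\le4R$, we have $W'(\omega)\ge2\omega$. By (13), differentiating the factor $1-\psi(\omega/R)$ contributes at most $R/2$ in absolute value to $\dot\omega$, and only when $\omega\ge R$. Thus $\dot\omega\ge\omega/2$, and the trajectory enters $\Omega$ by time $t_3+1+2\ln(2R)$. From two time units later onward,
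$$D(t)\le\tfrac32e^{-2}D(0)\le\tfrac12D(0).$$
The total time is $O(\ln(J/h))$. ∎

### 4.4. Proof of Theorem 6

*The measurements.* We first work with the unscaled function (9), starting at $x_1=0$. Let $\rho\in(0,1]$ and put
$$N=\lfloor J/(4\rho)\rfloor,\qquad h=\min\{h_0,\rho/(96J^2)\}.$$
Let $i(x)$ be the largest $j\in\{0,\dots,J\}$ with $s_j>1/2$, and set $S_{J+1}=0$. The $k$th measurement, taken at $x$, returns
$$y=\nabla F(x)+(1-\theta_k/\rho)\nabla S_{i+1}(x),\qquad i=i(x), \tag{16}$$
where the $\theta_k$ are independent Bernoulli variables with mean $\rho$. The noise has mean zero and variance $O(1/\rho-1)$.

Choose all hidden parameters independently and uniformly. For $m<J$, call a point *$m$-ordinary* if

- $s_j\le1/2$ for all $j>m$;
- $\omega\le1/2$, and $\zeta_j\le1/2$ for all $j$;
- $s_j\notin[\mu,\mu+3h]$ for all $j\ge1$.

At such a point $i=i(x)\le m$, and $F$ agrees in a neighborhood with $\frac12\|x\|^2-\sum_{j\le i+1}S_j$. Hence (16) becomes
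$$y=x-\sum_{j\le i}\nabla S_j(x)-\frac{\theta_k}\rho\nabla S_{i+1}(x). \tag{17}$$
An $m$-ordinary point lies outside $\Omega$, so its distance from $x^*$ exceeds $16R=\frac45\|x_1-x^*\|$.

*An auxiliary run.* Put $m_k=\theta_1+\dots+\theta_{k-1}$. By Markov's inequality, $\mathsf P\{m_{N+1}\ge J\}\le1/4$. Condition on the internal randomness of the procedure and on values $\theta_1,\dots,\theta_N$ with $m_{N+1}<J$.

Run the procedure for at most $N$ measurements. Answer the $k$th by (17), taking for $i$ the largest $j\le m_k$ with $s_j>1/2$. If the procedure stops, count its output as its next point.

By induction, the $k$th point of this auxiliary run depends only on $v_1,\dots,v_{m_k}$. It is therefore independent of the other hidden parameters. For a fixed vector $q$ and a uniform unit vector $v'\in\mathbb R^d$, the standard spherical cap bound is
$$\mathsf P\{\langle q,v'\rangle>1/2\}\le\exp\big(-d/(8\|q\|^2)\big).$$
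All the vectors $q$ in question have norm at most $80R$. Thus the probability that, for some $k\le N+1$, the $k$th point is not $m_k$-ordinary is at most
$$(N+1)\Big[(2J+1)\exp\Big(-\frac d{8(80R)^2}\Big)+3Jh\Big].$$
Since $N+1\le2J/\rho$, this is at most $1/8$ for a suitable $d=O(J\ln(2J/\rho))$. When every point is ordinary in this sense, the auxiliary run coincides with the true run.

Let $\bar N$ be the cost of the procedure. The true run takes more than $N$ measurements with probability at most $\bar N/(N+1)\le4\rho\bar N/J$. Averaging over the hidden parameters gives
$$\mathsf P\{\|\hat x-x^*\|\le16R\}\le\frac14+\frac18+\frac{4\rho\bar N}J.$$
A success probability of $3/4$ therefore requires
$$\bar N\ge\frac{3J}{32\rho}. \tag{18}$$
When $\rho=1$, the auxiliary run may return the value and all derivatives of $\frac12\|x\|^2-\sum_{j\le i+1}S_j$, and the argument is unchanged.

*Scaling.* Let $C_2\ge1$ be an absolute constant that bounds
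$$\|\nabla^2F\|,\qquad \|\nabla^3F\|,\qquad \|\nabla S_j\|,\qquad \frac{F(0)-F(x^*)}J,\qquad \frac{T_0}{\ln(2J/\rho)}.$$
It exists by Lemmas 12 and 13 and because $\|x^*\|^2=O(J)$. Set $c_*=4C_2^2$ and
$$J=\lfloor\Delta/\Lambda^3\rfloor,\qquad \frac1\rho=1+\frac{\sigma^2}{\Lambda^4},\qquad \widetilde F(x)=\frac{\Lambda^3}{C_2}F(x/\Lambda),$$
and scale the measurements accordingly.

The Hessian of $\widetilde F$ has norm at most $\Lambda\le\kappa$ and is $1$-Lipschitz. The initial gap is at most $\Lambda^3J\le\Delta$. The noise variance is at most $\Lambda^4(1/\rho-1)=\sigma^2$. The time $T_0$ becomes
$$C_2T_0/\Lambda\le C_2^2\ln(2J/\rho)/\Lambda\le1.$$
Hence Assumptions 1–3 hold. Iterating Lemma 13 gives the stated decay bound $3\cdot2^{-t}$.

For these instances the right-hand side of (5) is $16R\Lambda$, so (18) applies. Since $J\ge\Delta/(2\Lambda^3)$, it yields (6). Finally, $n=(2J+1)d=O(\Delta^2)$. ∎

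### 4.5. Proof of Theorem 7

The procedure has two stages.

*First stage.* We use the method of Cutkosky and Mehta (2020) and include its short analysis. Put
$$\gamma=\frac1{5000},\qquad b=\frac{\gamma^2}{1+\sigma^2},\qquad a=\gamma\min\{b,1/\kappa\},\qquad N_1=\Big\lceil\frac\Delta{\gamma a}\Big\rceil.$$
Let $x_0=x_1$, and let $g_0$ be the average of $\lceil1/b\rceil$ measurements there. For $k=1,\dots,N_1$, measure $y_k$ at
$$\tilde x_k=x_k+\frac{1-b}b(x_k-x_{k-1}),$$
and set
$$g_k=(1-b)g_{k-1}+by_k,\qquad x_{k+1}=x_k-a\,g_k/\|g_k\|,$$
with no move if $g_k=0$.

Since $x_k=(1-b)x_{k-1}+b\tilde x_k$, Taylor expansion at $x_k$ gives
$$\|(1-b)f(x_{k-1})+bf(\tilde x_k)-f(x_k)\|\le a^2/(2b).$$
The error $e_k=g_k-f(x_k)$ thus equals $(1-b)e_{k-1}+b\xi_k$ plus a term of norm at most $a^2/(2b)$. Unrolling this relation and using the orthogonality of the noise terms, we get
$$\mathsf E\|e_k\|\le2\sigma\sqrt b+a^2/(2b^2).$$
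Assumption 1 also gives
$$F(x_{k+1})\le F(x_k)-a\|f(x_k)\|+2a\|e_k\|+\kappa a^2/2.$$

Choose $x'$ uniformly from $x_1,\dots,x_{N_1}$. Summing over $k$ yields
$$\mathsf E\|f(x')\|\le\frac\Delta{aN_1}+4\sigma\sqrt b+\frac{a^2}{b^2}+\frac{\kappa a}2\le7\gamma.$$
By (3) and Markov's inequality, $\mathsf P\{\|x'\|>1/12\}\le72\cdot7\gamma<1/8$.

*Second stage.* Restart (1) at $x'$, and project each iterate onto the ball of radius $1/12$ about $x'$. Use
$$q_1=\frac1{144},\qquad a_k=\min\Big\{\frac1\kappa,\frac{q_k}{4\sigma^2}\Big\},\qquad q_{k+1}=\Big(1-\frac{a_k}4\Big)q_k,$$
and stop when $q_k\le\varepsilon^2/8$.

Condition on a first stage with $\|x'\|\le1/12$. The ball then contains zero, and (10) holds on it. Hence
$$\mathsf E\|x_{k+1}\|^2\le(1-a_k/2)\,\mathsf E\|x_k\|^2+a_k^2\sigma^2,$$
and induction gives $\mathsf E\|x_k\|^2\le q_k$. This stage therefore fails with conditional probability at most $1/8$.

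Halving $q_k$ from a value $q$ takes $O(\kappa+\sigma^2/q)$ steps. Summing over the halvings and adding the first stage proves (7). In the regime of (8), we have $\Delta\ge1$ and $\kappa\le\sigma^2$, so (7) gives the upper bound in (8).

*The lower bound in (8).* Theorem 6 gives $N^*\ge\Delta\sigma^2/(22\Lambda^7)$.

For the other term, take the two scalar instances $F(x)=\frac12(x\pm2\varepsilon)^2$ with $x_1=0$ and Gaussian noise of variance $\sigma^2$. A successful procedure distinguishes them with both error probabilities at most $1/4$. The relative entropy between the laws of its stopped observations is therefore at least $\frac12\ln3$. By Wald's identity, this entropy equals $8\varepsilon^2/\sigma^2$ times the expected number of measurements. Thus $N^*\ge\sigma^2/(16\varepsilon^2)$. Averaging the two lower bounds and restoring the units proves (8). ∎

## 5. Concluding remarks

For functions with Lipschitz gradient and Hessian, a uniform halving time of the gradient flow, together with bounds on the initial gap and the noise variance, yields a polynomial a priori stopping rule. In the regime of (8), the optimal number of measurements is determined up to logarithmic factors.

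Some questions remain open. For small noise, the terms of (6) and (7) that involve the initial gap differ by up to a factor $\kappa$, apart from logarithms. We have shown the unmodified recursion (1) to be optimal only up to the same factor. The optimal cost may also be smaller in fixed dimension, or when the distribution of the noise does not depend on the point of measurement.

## References

Aolaritei, L., Lévy, L., Bach, F., & Jordan, M. I. (2026). Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., & Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

Borkar, V. S. (2008). *Stochastic approximation: A dynamical systems viewpoint*. Cambridge University Press.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

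Cui, L., Jiang, Z.-P., & Sontag, E. D. (2024). Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem. *Systems & Control Letters*, 188.

Cutkosky, A., & Mehta, H. (2020). Momentum improves normalized SGD. In *International Conference on Machine Learning*.

De Sa, C., Kale, S., Lee, J. D., Sekhari, A., & Sridharan, K. (2022). From gradient flow on population loss to learning with stochastic gradient descent. In *Advances in Neural Information Processing Systems*.

Elkabetz, O., & Cohen, N. (2021). Continuous vs. discrete optimization of deep neural networks. In *Advances in Neural Information Processing Systems*.

Fang, C., Lin, Z., & Zhang, T. (2019). Sharp analysis for nonconvex SGD escaping from saddle points. In *Conference on Learning Theory*.

Kamal, S. (2010). On the convergence, lock-in probability and sample complexity of stochastic approximation. arXiv:1007.4684.

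Nguyen, H. H., & Maguluri, S. T. (2023). Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds. arXiv:2304.11854.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3.

Robbins, H., & Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22.

Sielken, R. L. (1973). Stopping times for stochastic approximation procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26.

Vidyasagar, M. (2022). Convergence of stochastic approximation via martingale and converse Lyapunov methods. arXiv:2205.01303.

Wada, T., & Fujisaki, Y. (2015). A stopping rule for stochastic approximation. *Automatica*, 60, 1–6.

Yin, G. (1990). A stopping rule for the Robbins–Monro method. *Journal of Optimization Theory and Applications*, 67.
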